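# Semi-parametric Dynamic Pricing below $\sqrt T$: The Regret Exponent of Mixed Logit Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feature-based pricing with binary feedback, where the market value is linear in the features and the noise distribution is unknown. Fan, Guo and Yu obtained regret $\tilde{\mathcal O}(\sqrt T)$ for super smooth noise. To our knowledge, this is still the best rate available when the coefficients are unknown and the noise class is non-parametric. We ask whether a seller can do better by extrapolating a super smooth demand curve from the prices she would post anyway. We answer this for mixed logit demand with unknown feature coefficients, an unknown price coefficient and an unknown mixing distribution on a given interval. Under regularity conditions, the local minimax regret is $T^{\kappa+o(1)}$, where $\kappa$ is determined by an obstacle problem for superharmonic functions. When the features vary enough, $\kappa=\min\{1/2,\omega\}$, where $\omega$ is an explicit ratio of two elliptic integrals. Every exponent in $(0,1/2]$ occurs. One policy attains the optimal exponent without knowing it. If $\omega<1/2$, regret $T^{\omega+o(1)}$ requires only polylogarithmically many exploratory prices.

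## 1 Introduction

A seller who does not know her demand curve usually learns it by posting prices that she believes to be suboptimal. In feature-based pricing she has a second source of information. Different products have different optimal prices, so even optimal pricing traces out a piece of the demand curve at no cost. This paper determines how much that piece is worth when the curve is analytic.

We start from the model of Fan, Guo and Yu (2024). The product at time $t$ has features $x_t\in\mathbb R^d$ and market value
$$v_t=\theta_0^\top\tilde x_t+z_t,\qquad \tilde x_t=(x_t^\top,1)^\top,\qquad z_t\sim F,$$
with $\theta_0$ and $F$ unknown. The seller sees only whether $v_t$ is at least her price. For super smooth $F$, meaning that its Fourier transform decays exponentially, those authors prove regret $\tilde{\mathcal O}(\sqrt T)$ in fixed dimension. They compare this with an $\Omega(\sqrt T)$ lower bound, which is built on instances whose features have no effect on the value.

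Their analysis uses super smoothness to reduce the bias of a kernel estimator. But Fourier decay at rate $e^{-c|t|}$ also makes $F$ analytic, so the piece of $F$ seen at optimal prices determines all of $F$. This suggests a question. *When the features matter, can analytic continuation take the place of price experiments, and what regret results?*

We answer it for logit demand with a random intercept of unknown distribution, a standard super smooth class. The regret can be polynomially smaller than $\sqrt T$, and its exponent is determined by harmonic measure.

### 1.1 Related Literatures

**Dynamic pricing.** Logarithmic regret is possible when the noise distribution is known (Javanmard and Nazerzadeh, 2019) and in well-separated parametric families (Broder and Rusmevichientong, 2012). The latter paper also proves an $\Omega(\sqrt T)$ bound by means of an uninformative price. Our lower bound uses its method of bounding information by regret.

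For non-parametric noise, the rates of Fan, Guo and Yu have been improved several times. Tullii et al. (2024) obtain $T^{2/3}$ for Lipschitz $F$, and Wang and Chen (2025) obtain $T^{3/5}$ for twice smooth $F$. For smoothness $m$, the optimal exponent is $(m+1)/(2m+1)$ without shape constraints (Gong et al., 2026) and $(2m-1)/(4m-3)$ under strong unimodality (Y. Fan et al., 2026).

The closest work is Chai et al. (2026). Following the idea of covariate diversity (Bastani et al., 2021), they estimate $F$ from greedy prices and obtain the optimal rate $T^{\max\{1/2,\,3/(2m+1)\}}$. They remove the $\sqrt T$ term when the mean utility is given to the seller. In our setting it is unknown.

**Mixtures and analytic continuation.** Logistic regression with a non-parametric random intercept was studied by Follmann and Lambert (1989). See McFadden and Train (2000) for mixed logit demand. It is classical that continuing a bounded analytic function from noisy data loses a fixed fraction of the accurate digits. Recent treatments include Demanet and Townsend (2019), Trefethen (2020) and Grabovsky and Hovsepyan (2020). Polyanskiy, Suresh and Wu (2017) use this principle to find minimax rates for a functional of a mixing distribution. We borrow the principle from these works. We also use the limit in which everyone buys, which resembles identification at infinity (Chamberlain, 1986), although we have no data near that limit.

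### 1.2 Our Contributions

First, we determine the local minimax regret exponent $\kappa$ of mixed logit demand (Theorems 4.4 and 5.1). To our knowledge, this is the first regret bound below $\sqrt T$ with unknown coefficients and an infinite-dimensional noise class. Proposition 4.1 evaluates $\kappa$ in closed form when the features vary enough.

Second, our policy does not need to know $\kappa$. It explores with probability proportional to its squared uncertainty about the optimal prices. When $\omega<1/2$, a greedy version achieves $T^{\omega+o(1)}$ after $\lceil\log^4T\rceil$ uniform prices (Theorem 4.5).

Third, we prove a nonlinear continuation estimate (Lemma 4.3). The classical estimates do not apply directly, because models with different coefficients are naturally functions of different complex variables. We compose one link with the inverse of the other, and the error in the optimal prices then appears as a residue.

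| | Coefficients | Noise | Regret, up to $T^{o(1)}$ |
|---|---|---|---|
| Fan, Guo and Yu (2024) | unknown | super smooth | $T^{1/2}$ |
| Y. Fan et al. (2026) | unknown | $m$-smooth | $T^{(2m-1)/(4m-3)}$ |
| Chai et al. (2026) | known | $m$-smooth | $T^{3/(2m+1)}$ |
| Chai et al. (2026) | unknown | $m$-smooth, $m\ge5/2$ | $T^{1/2}$ |
| This paper | unknown | mixed logit | $T^{\kappa}$, $0<\kappa\le1/2$ |

*Table 1. Rates in fixed dimension. The assumptions on the features differ between rows.*

### 1.3 Notation

For an interval $I$, we write $|I|$ for its length and $e^I=\{e^w:w\in I\}$. The Riemann sphere is $\hat{\mathbb C}$. Positive constants $c,C$ may change from line to line. They may depend on the model class, the feature distribution, the reference instance and fixed exponents, but not on $T$. We write $f\asymp g$ if $cg\le f\le Cg$.

### 1.4 Roadmap

Section 2 gives the model. Section 3 presents the policy and explains where the exponent comes from. Upper bounds are in §4, lower bounds in §5 and examples in §6. The proofs are in the appendices.

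## 2 Problem Setting

At time $t=1,\dots,T$ the seller observes $x_t$, posts $p_t\in[0,B]$ and observes $y_t=\mathbf 1\{v_t\ge p_t\}$, where
$$v_t=\frac{\beta^\top x_t+\xi_t+\varepsilon_t}{b}.$$
Here $\varepsilon_t$ is standard logistic, $\xi_t\sim\mu$, and all the variables $x_t,\xi_t,\varepsilon_t$ are independent. The unknown instance $M=(\beta,b,\mu)$ lies in the known class
$$\mathcal M=\{\|\beta\|_2\le\bar\beta\}\times[b_-,b_+]\times\{\text{probability measures on }[a_-,a_+]\},$$
where $0<b_-<b_+$ and $a_-<a_+$. With weak convergence for $\mu$, this is a compact metrizable space.

**Remark 2.1.** This is the linear valuation model with $\theta_0=(\beta^\top,\mathbb E\xi_t)^\top/b$ and $z_t=(\xi_t-\mathbb E\xi_t+\varepsilon_t)/b$. The characteristic function of the noise at frequency $\varsigma$ is bounded in modulus by $(\pi\varsigma/b)/\sinh(\pi\varsigma/b)$, so the noise is super smooth. Unlike Fan, Guo and Yu, we bound the prices but not the valuations.

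The demand and the expected revenue are
$$D_M(x,p)=S_\mu(bp-\beta^\top x),\qquad S_\mu(w)=\int\frac{d\mu(\xi)}{1+e^{w-\xi}},\qquad \mathrm{rev}_M(x,p)=pD_M(x,p).$$
Let $p_M^*(x)$ be the smallest maximizer of the revenue on $[0,B]$. The regret of a policy $\pi$ is
$$\mathrm{Reg}_\pi(T,M)=\mathbb E\sum_{t=1}^T\big[\mathrm{rev}_M(x_t,p_M^*(x_t))-\mathrm{rev}_M(x_t,p_t)\big].$$

**Assumption 2.1.** The features are i.i.d. on a known compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior. Their distribution dominates a positive multiple of Lebesgue measure on $\mathcal X$.

We call $w=bp-\beta^\top x$ the residual. The feasible residuals and the optimal residuals form the sets
$$J(M)=\{bp-\beta^\top x:x\in\mathcal X,\ p\in[0,B]\},\qquad K(M)=\{bp^*_M(x)-\beta^\top x:x\in\mathcal X\}.$$
Put $\Lambda_\mu=-S_\mu/S_\mu'$, and let $\phi_\mu(w)=w-\Lambda_\mu(w)$ be the virtual valuation. Then
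$$\partial_p\mathrm{rev}_M(x,p)=S_\mu'(w)\{bp-\Lambda_\mu(w)\}=S_\mu'(w)\{\phi_\mu(w)+\beta^\top x\}.\tag{2.1}$$
We study the regret near a reference instance $M_0=(\beta_0,b_0,\mu_0)\in\mathcal M$, which our policy does not know.

**Assumption 2.2.** We have $\beta_0\ne0$, $\phi_{\mu_0}'>0$ on $J(M_0)$, and $0<p^*_{M_0}(x)<B$ for all $x\in\mathcal X$.

The second condition is the regularity assumption of Fan, Guo and Yu. Given that condition, the third says that the marginal revenue (2.1) is negative at $p=B$.

Weak convergence of $\mu$ implies locally uniform convergence of $S_\mu$ and all its derivatives. Hence Assumption 2.2 holds on a neighborhood of $M_0$, where
$$p_M^*(x)=\{\beta^\top x+\phi_\mu^{-1}(-\beta^\top x)\}/b.$$
This function is continuous in $M$ in the supremum norm. Uniformly on a small neighborhood, it stays away from $0$ and $B$ and has bounded derivatives of each order. Moreover, (2.1) gives, for $p\in[0,B]$,
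$$|\partial_p\mathrm{rev}_M(x,p)|\asymp|p-p_M^*(x)|,\qquad \mathrm{rev}_M(x,p_M^*(x))-\mathrm{rev}_M(x,p)\asymp(p-p_M^*(x))^2.\tag{2.2}$$
The sets $K(M)\subset J(M)$ are nondegenerate intervals whose endpoints are continuous in $M$. We write $J=J(M_0)$ and $K=K(M_0)=[w_-,w_+]$. Both assumptions are in force from now on.

## 3 Algorithm and Basic Regret Analysis

### 3.1 A Proposed Algorithm

We keep the doubling episodes and uniform exploratory prices of Fan, Guo and Yu. For estimation we use elimination by squared loss, as in Agarwal et al. (2012).

Fix a finite set $\mathcal N\subset\mathcal M$ such that each $M\in\mathcal M$ has some $\tilde M\in\mathcal N$ with $\|D_M-D_{\tilde M}\|_\infty\le1/T$ on $\mathcal X\times[0,B]$. We take $\log|\mathcal N|\le C\log^2T$, which is possible by Appendix A.3.

> **Algorithm 1** (Pricing with self-tuned exploration)
>
> **Input:** $T$, $B$ and $\mathcal N$. Set $\gamma=\log^3T$, $\ell_0=\lceil\log^4T\rceil$ and $\mathcal C_1=\mathcal N$.
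>
> For each episode $k=1,2,\dots$, of length $\ell_k=2^{k-1}\ell_0$, until time $T$:
>
> 1. **Uncertainty.** Pick any $\hat M_k\in\mathcal C_k$ and let $\hat p_k=p^*_{\hat M_k}$. Compute
> $$W_k=\max\Big\{B^2/T,\ \max_{M',M''\in\mathcal C_k}\|p^*_{M'}-p^*_{M''}\|_\infty^2\Big\}.$$
> Set $q_1=1$, and $q_k=W_k/(2B^2)$ for $k\ge2$.
> 2. **Pricing.** In each period, independently, post $p_t\sim\mathrm{Unif}(0,B)$ with probability $q_k$. Otherwise post $\hat p_k(x_t)$.
> 3. **Updating.** Let $L_k(M')=\sum_t(y_t-D_{M'}(x_t,p_t))^2$, summed over all periods of the episode. Set
> $$\mathcal C_{k+1}=\{M'\in\mathcal C_k:L_k(M')\le\min\nolimits_{\mathcal C_k}L_k+\gamma\}.$$

### 3.2 Main Idea for Regret Analysis

The reasoning in this subsection is heuristic. Only the definitions (3.1)–(3.3) are used later.

Suppose we keep a fraction $\lambda$ of the customers and divide their valuations by $\lambda$. The demand becomes $\lambda D_M(x,\lambda p)$ and the revenue becomes $\mathrm{rev}_M(x,\lambda p)$. Every optimal price moves by order $|\lambda-1|$. At the old optimal prices, however, the revenue is stationary, so the demand changes only by order $(\lambda-1)^2$. This happens for all $x$ at once, however much the features vary.

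In our parametrization this change is $(\beta,b,\mu)\mapsto(\beta,\lambda b,\lambda\mu)$. It leaves the class because $\lambda\mu$ has the wrong total mass. So the seller can detect it by estimating the total mass from her data. To express this analytically, define
$$\Sigma_\mu(\zeta)=\int\frac{d\mu(\xi)}{1+\zeta e^{-\xi}},\qquad P=[-e^{a_+},-e^{a_-}],\qquad \Omega=\hat{\mathbb C}\setminus P.\tag{3.1}$$
The function $\Sigma_\mu$ is holomorphic on $\Omega$, satisfies $S_\mu(w)=\Sigma_\mu(e^w)$, and has $\Sigma_\mu(0)$ equal to the total mass.

Let $\eta=T^{-1/2}$, and suppose $T^s$ prices are exploratory. The data determine $\Sigma_\mu$ to accuracy $\eta$ on $e^K$ and to accuracy $\eta^s$ on $e^J$. If $h$ is the error, then $\log|h|/\log\eta$ is superharmonic. The accuracy at $0$ should therefore be $\eta^{E(s)}$, where
$$E(s)=\inf\big\{V(0):V\ge0\text{ superharmonic on }\Omega,\ V\ge1\text{ on }e^K,\ V\ge s\text{ on }e^J\big\}\tag{3.2}$$
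for $0\le s\le1$. We call such a function $V$ *admissible for $s$*.

The exploratory prices also measure $\lambda$ directly, to accuracy $\eta^s$. The regret should thus be $T^s+T^{1-\max\{s,E(s)\}}$. Balancing the two terms, we define $\kappa$ by
$$\kappa+\max\{\kappa,E(\kappa)\}=1.\tag{3.3}$$

## 4 Regret Results on Proposed Policy

### 4.1 The regret exponent

Let $Q(\zeta)=(\zeta+e^{a_-})(\zeta+e^{a_+})(\zeta-e^{w_-})(\zeta-e^{w_+})$ and
$$\omega=\int_0^{e^{w_-}}\frac{d\zeta}{\sqrt{Q(\zeta)}}\Bigg/\int_{-e^{a_-}}^{e^{w_-}}\frac{d\zeta}{\sqrt{Q(\zeta)}}\ \in(0,1).\tag{4.1}$$
This is the probability that planar Brownian motion started at $0$ hits $P$ before $e^K$.

**Proposition 4.1.** *Equation (3.3) has a unique solution, and:*

1. *$0<\kappa\le\min\{1/2,\omega\}$ and $E(0)=1-\omega$.*
2. *If $|K|\ge a_+-a_-$, then $\kappa=\min\{1/2,\omega\}$.*
3. *If $|K|<a_+-a_-$ and $\omega\le1/2$, then $\kappa<\omega$ whenever the right endpoint of $J$ is large enough, depending on $K$ and $a_\pm$.*

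The condition in part 2 says that the optimal residuals vary at least as much as the unobserved intercept is allowed to.

### 4.2 Result under self-tuned exploration

For a true instance $M$ and a candidate $M'$, put $\Delta=D_{M'}-D_M$. With $X$ uniform on $\mathcal X$ and $p$ independent and uniform on $[0,B]$, define
$$\|\Delta\|_{\rm all}^2=\mathbb E\,\Delta(X,p)^2,\qquad \|\Delta\|_{\rm opt}^2=\mathbb E\,\Delta(X,p_M^*(X))^2.$$
The first lemma describes what is learned in one episode.

**Lemma 4.2.** *For large $T$ and every true $M\in\mathcal M$, the following holds with probability at least $1-1/T$. The approximation $\tilde M$ is never eliminated, and for every completed episode $k$ and every $M'\in\mathcal C_{k+1}$,*
$$(1-q_k)\,\mathbb E_X\Delta(X,\hat p_k(X))^2+q_k\|\Delta\|_{\rm all}^2\le C\gamma/\ell_k.\tag{4.2}$$
*This remains true for any rule that chooses $q_k\in[0,1]$ from earlier episodes.*

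The second lemma converts accuracy in demand into accuracy in prices. It is the main step of the paper.

**Lemma 4.3.** *Let $s\in[0,1]$ and $0<\vartheta<\max\{s,E(s)\}$. There are a neighborhood $U$ of $M_0$ in $\mathcal M$ and $\eta_0>0$ such that, for all $M,M'\in U$ and $0<\eta\le\eta_0$,*
$$\|\Delta\|_{\rm opt}\le\eta\ \text{ and }\ \|\Delta\|_{\rm all}\le\eta^s\quad\Longrightarrow\quad\|p^*_{M'}-p^*_M\|_\infty\le\eta^\vartheta.$$

These two lemmas give the upper bound.

**Theorem 4.4.** *Under Assumptions 2.1 and 2.2, for every sequence $M_T\to M_0$ in $\mathcal M$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T,M_T)\le T^{\kappa+o(1)}.$$

In particular, the bound holds at $M_0$ itself. The algorithm does not depend on $M_0$, so the theorem applies at all instances satisfying Assumption 2.2, each with its own exponent. The mixing distribution may be discrete or continuous.

### 4.3 Result under greedy pricing

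Fan, Guo and Yu point out that retailers may be unwilling to post uniformly random prices, and suggest pricing greedily instead. In our class a short initial experiment can be enough.

**Theorem 4.5.** *Suppose in addition that $\omega<1/2$. Run Algorithm 1 with $q_k=0$ for all $k\ge2$. Then $\mathrm{Reg}(T,M_T)\le T^{\omega+o(1)}$ for every sequence $M_T\to M_0$ in $\mathcal M$.*

**Remark 4.1.** The threshold $1/2$ has a simple origin. A price error $\alpha$ disturbs the revenue by order $\alpha^2$, and continuation turns this into a new price error of about $\alpha^{2(1-\omega)}$. This map contracts near zero exactly when $\omega<1/2$.

## 5 Discussion

**1. [Minimax lower bound]** The exponent cannot be improved when $\mu_0$ can be perturbed in every direction.

**Theorem 5.1.** *Suppose that $\mu_0$ dominates a positive multiple of Lebesgue measure on $[a_-,a_+]$. For every $s\in(0,\kappa)$ there are $c>0$ and a sequence $M_T\to M_0$ in $\mathcal M$ such that, for large $T$,*
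$$\inf_\pi\max\{\mathrm{Reg}_\pi(T,M_0),\mathrm{Reg}_\pi(T,M_T)\}\ge cT^s.$$

At such an instance, Theorems 4.4 and 5.1 and a diagonal argument give
$$\lim_{U\downarrow M_0}\ \limsup_{T\to\infty}\ \frac{\log\inf_\pi\sup_{M\in U}\mathrm{Reg}_\pi(T,M)}{\log T}=\kappa,$$
where $U$ runs over neighborhoods of $M_0$ in $\mathcal M$. The same holds with $\liminf$. If $|K|\ge a_+-a_-$ and $\omega<1/2$, the greedy policy of Theorem 4.5 is also optimal in this sense.

**2. [Fourier decay alone is not enough]** Without the lower limit $a_-$ on the intercept, the rate $\sqrt T$ returns at every instance satisfying Assumption 2.2.

**Proposition 5.2.** *Let $\lambda=1-T^{-1/4}$ and $M_T=(\beta_0,\ \lambda b_0,\ \lambda\mu_0+(1-\lambda)\delta_{-\log T})$. For large $T$, every policy has regret at least $c\sqrt T$ under $M_0$ or under $M_T$.*

These alternatives still satisfy the Fourier bound of Remark 2.1. Thus the rate of Fan, Guo and Yu cannot be improved on the basis of such a bound, even with informative features. The gain comes from analyticity together with the knowledge that no group of customers lies far below the price range.

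**3. [Exploring at high prices]** Part 3 of Proposition 4.1 shows that prices far above the optimal ones can reduce the exponent below $\omega$. Such prices make the error small near $\zeta=\infty$, which improves the continuation to $\zeta=0$. Prices at which almost nobody buys therefore help to determine the limit in which everybody buys.

**4. [Scope]** The results are asymptotic in $T$ for fixed $d$, and we do not quantify the $o(1)$ term. Algorithm 1 enumerates $\exp(\mathcal O(\log^2T))$ models, so it is not a polynomial-time procedure. We do not claim that $\kappa$ is optimal when $\mu_0$ is discrete.

## 6 Numerical Illustration

Let $\mu_0$ be uniform on $[a_-,a_+]=[-1/2,1/2]$. The noise density is then log-concave, so $\phi_{\mu_0}'\ge1$. Any interval $K=[-h,h]$ is realized by taking $d=1$, $\beta_0=b_0=1$, $\mathcal X=-\phi_{\mu_0}(K)$ and $B$ large. Table 2 evaluates (4.1) for three choices.

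| $h$ | Purchase probabilities at optimal prices | $\kappa$ |
|---|---|---|
| $1/2$ | 0.38 to 0.62 | $1/2$ |
| $1$ | 0.27 to 0.73 | $\approx0.40$ |
| $2$ | 0.12 to 0.88 | $\approx0.26$ |

*Table 2. The exponent as the range of products widens.*

For $h\ge1/2$ we have $\kappa=\omega$. By (4.1), this is continuous in $h$ and tends to $0$ as $h\to\infty$. Hence every number in $(0,1/2]$ is the local minimax exponent of some instance.

## 7 Conclusion

For mixed logit demand, optimal prices leave the seller uncertain between a larger market with lower valuations and a smaller market with higher ones. Analytic continuation resolves this uncertainty at a polynomial rate, which can make it cheaper than experimentation. The obstacle problem (3.2) gives the best combination of the two.

Three questions remain open. The first is the size of the $T^{o(1)}$ factor. The second is whether a polynomial-time policy attains $\kappa$. The third is the regret for Gaussian mixtures, where the change of variables (3.1) is not available.

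## Appendix A. Proofs of the upper bounds

### A.1 Standard tools

We use the following facts. (P1)–(P4) are in Ransford (1995), Sections 3.4, 3.6, 4.2–4.3 and 3.8 respectively. (P5) is in Armitage and Gardiner (2001), Section 5.3.

- **(P1)** If $u_n$ are uniformly bounded subharmonic functions on an open set, the upper semicontinuous regularization of $\limsup u_n$ is subharmonic.
- **(P2)** A bounded subharmonic function on a punctured disc extends subharmonically to the disc.
- **(P3)** Let $I$ be a nondegenerate closed segment in a bounded domain $O$. Let $\varpi$ be the harmonic measure of $I$ in $O\setminus I$, set equal to $1$ on $I$. Then $\varpi$ is continuous on $O$. If $u\le0$ is subharmonic on $O$ and $u\le-a\le0$ on $I$, then $u\le-a\varpi$.
- **(P4)** If $u$ is subharmonic near a closed segment and $u\le a$ on the open segment, then $u\le a$ at the endpoints.
- **(P5)** If $V\ge0$ is superharmonic on $\Omega$ and $L\subset\Omega$ is compact, there is a finite measure on $L$ whose Green potential is at most $V$ on $\Omega$ and equals $V$ in the interior of $L$.

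We also need an interpolation inequality. Consider a family of smooth functions on a fixed convex body whose derivatives of each order are uniformly bounded. For every $\delta\in(0,1)$, its members satisfy
$$\|f\|_{C^1}\le C_\delta\|f\|_{L^2}^{1-\delta}.\tag{A.1}$$
Indeed, for a fixed large $j$ and every $n>j$ we have $\|f\|_{C^1}\le C\|f\|_{H^j}\le C_n\|f\|_{L^2}^{1-j/n}\|f\|_{H^n}^{j/n}$ (Adams and Fournier, 2003, Theorems 4.12 and 5.2). By rescaling, (A.1) holds uniformly over intervals whose lengths are bounded above and below.

### A.2 Proof of Proposition 4.1

Let $G$ be the continuous function on $\hat{\mathbb C}$ that equals $1$ on $P$, equals $0$ on $e^K$, and is harmonic elsewhere.

Off these two slits, $\sqrt Q$ has a single-valued branch and $d\zeta/\sqrt Q$ is holomorphic, including at $\infty$. This differential is imaginary along the slits and real along the rest of the real line. The real part of its integral is therefore single-valued, harmonic and constant on each slit. It is nonconstant, so $G$ is an affine function of it. It follows that $G(0)=\omega$, and that $G$ is monotone on $[0,e^{w_-}]$ and on $[e^{w_+},\infty]$.

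*Part 1.* The function $1-G$ is superharmonic on $\Omega$. By the minimum principle, every admissible $V$ satisfies $V\ge1-G$. Hence $E(0)=1-\omega$.

The function $E$ is nondecreasing and at most $1$. It is $1$-Lipschitz, because a constant can be added to $V$. So $s+\max\{s,E(s)\}$ is continuous and strictly increasing. It is less than $1$ at $s=0$, and at least $1$ at $s=1/2$ and at $s=\omega$. This gives existence, uniqueness and part 1.

*Comparison of $G(0)$ and $G(\infty)$.* If $|K|=a_+-a_-$, the map $\zeta\mapsto-e^{a_-+w_+}/\zeta$ exchanges $P$ with $e^K$ and $0$ with $\infty$. Then $G(0)+G(\infty)=1$. Enlarging $K$ strictly decreases both values, by the strong maximum principle. Therefore
$$G(\infty)\le1-\omega\iff|K|\ge a_+-a_-.\tag{A.2}$$

*Part 2.* By (A.2) and monotonicity, $1-G\ge\min\{\omega,1-\omega\}$ on $[0,\infty)$. If $\omega\le1/2$, then $1-G$ is admissible for $\omega$. Thus $E(\omega)=1-\omega$ and $\kappa=\omega$. If $\omega>1/2$, then $(1-G)/(2-2\omega)$ is admissible for $1/2$. Thus $E(1/2)\le1/2$ and $\kappa=1/2$.

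*Part 3.* By (A.2), $1-G(\infty)<\omega$. If $J$ extends far enough to the right, then $e^J$ contains a segment $I$ on which $1-G\le\omega-\delta$ for some $\delta>0$. Let $V$ be admissible for $\omega$. Then $V-(1-G)$ is nonnegative, superharmonic on $\Omega\setminus e^K$, and at least $\delta$ on $I$. Its value at $0$ is at least $\delta$ times the harmonic measure of $I$ in $\Omega\setminus(e^K\cup I)$. Hence $E(\omega)>1-\omega$, and $\kappa<\omega$. ∎

### A.3 Proof of Lemma 4.2

We first construct $\mathcal N$. Each $S_\mu$ is holomorphic and bounded by $1$ on $|\operatorname{Im}w|\le\pi/2$. On a fixed interval containing every $J(M)$, its Chebyshev coefficients therefore decay geometrically, uniformly in $\mu$ (Trefethen, 2019, Theorem 8.1). Partition $\mathcal M$ by rounding $\beta$, $b$ and the first $C\log T$ coefficients to multiples of $T^{-2}$. Choose one model from each nonempty cell. For large $T$, this set has the required accuracy and $\log|\mathcal N|\le C\log^2T$.

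Now condition on the history before episode $k$. The observations in the episode are i.i.d. Write $\|\Delta\|_k^2=\mathbb E\Delta(x_t,p_t)^2$. The variable
$$Z=(y_t-D_{M'}(x_t,p_t))^2-(y_t-D_M(x_t,p_t))^2$$
satisfies $|Z|\le1$, $\mathbb EZ=\|\Delta\|_k^2$ and $\mathbb EZ^2\le4\|\Delta\|_k^2$. By Bernstein's inequality, with probability at least $1-2e^{-a}$,
$$\big|L_k(M')-L_k(M)-\ell_k\|\Delta\|_k^2\big|\le\sqrt{8a\ell_k\|\Delta\|_k^2}+\tfrac43a\le\tfrac12\ell_k\|\Delta\|_k^2+6a.$$
Take $a=\gamma/24$ and a union bound over $\mathcal N$ and the episodes. The failure probability is at most $1/T$ for large $T$.

Outside the failure event, $L_k(\tilde M)\le L_k(M)+\gamma/2$, while $L_k(M')\ge L_k(M)-\gamma/4$ for every $M'\in\mathcal N$. So $\tilde M$ survives. Every survivor then has $L_k(M')\le L_k(M)+3\gamma/2$, which gives $\|\Delta\|_k^2\le4\gamma/\ell_k$. Assumption 2.1 turns this into (4.2). ∎

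### A.4 Proof of Lemma 4.3

If the lemma fails, there are $M_n,M_n'\to M_0$ and $\eta_n\to0$ that satisfy its two hypotheses and violate its conclusion. We drop the index $n$ and write $M=(\beta,b,\mu)$ and $M'=(\beta',b',\mu')$. The notation $A\preceq\eta^a$ means that $A=\mathcal O(\eta^{a-\delta})$ for every $\delta>0$. It suffices to show that
$$\|p^*_{M'}-p^*_M\|_\infty\preceq\eta^s\qquad\text{and}\qquad\|p^*_{M'}-p^*_M\|_\infty\preceq\eta^{E(s)}.$$

**Step I: the direct bound.** By (A.1),
$$\sup_x|\Delta(x,p_M^*(x))|\preceq\eta,\qquad\|\Delta\|_{C^1}\preceq\eta^s.\tag{A.3}$$
Apply (2.2) to $M'$ at the price $p_M^*(x)$, where $\partial_p\mathrm{rev}_M$ vanishes. This gives
$$|p^*_{M'}(x)-p^*_M(x)|\le C\,(|\Delta|+|\partial_p\Delta|)(x,p^*_M(x)).\tag{A.4}$$
The first of the two required bounds follows.

**Step II: reduction to one scalar.** Define $\chi=S_{\mu'}^{-1}\circ S_\mu$ on $\mathbb R$. On bounded intervals, $\chi$ converges uniformly to the identity and has bounded derivatives of each order. With $w=bp-\beta^\top x$, put
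$$\Gamma(x,p)=\chi(w)-(b'p-\beta'^\top x).$$
Then $\Delta=A\Gamma$, where $A=-\int_0^1S_{\mu'}'(\chi(w)-t\Gamma)\,dt$ satisfies $c\le A\le C$ and $|\partial_pA|\le C$. By (A.3), $|\Gamma|\preceq\eta$ uniformly on the graph of $p_M^*$, and $\|\Gamma\|_\infty\preceq\eta^s$.

Write $\beta'=\rho\beta+\beta^\perp$ with $\beta^\perp$ orthogonal to $\beta$. Set
$$\tau=b'/b-\rho,\qquad H(w)=\chi(w)-\rho w-\tau\Lambda_\mu(w).$$
Since $\beta_0\ne0$, we have $\rho\to1$ and $\tau\to0$. Direct substitution gives
$$\Gamma(x,p)=H(w)+\tau\{\Lambda_\mu(w)-bp\}+x^\top\beta^\perp.\tag{A.5}$$

Fix an interior point $x_0$ of $\mathcal X$. Moving from $x_0$ by a small fixed distance in the direction of $\beta^\perp$ changes neither $p_M^*$ nor $w$. Hence $\|\beta^\perp\|_2\preceq\eta$.

Next, for a small fixed $t>0$, the points $(x_0,B/2)$ and $(x_0+tb\beta/\|\beta\|_2^2,\ B/2+t)$ have the same $w$ and the same $x^\top\beta^\perp$. Their values of $\Gamma$ differ by $\tau bt$. Hence $|\tau|\preceq\eta^s$.

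By (2.1), the braces in (A.5) vanish at $p=p_M^*(x)$. We conclude that $|H|\preceq\eta$ on $K(M)$ and $|H|\preceq\eta^s$ on $J(M)$. Another application of (A.1) gives
$$\sup_{K(M)}|H'|\preceq\eta,\qquad\sup_{J(M)}|H'|\preceq\eta^s.\tag{A.6}$$
Finally, $\partial_p\Gamma=b\{H'(w)+\tau(\Lambda_\mu'(w)-1)\}$. So (A.4) bounds the price error by $C|\tau|$ plus a term that is $\preceq\eta$. Since $E(s)\le1$, it remains to prove that
$$|\tau|\preceq\eta^{E(s)}.\tag{A.7}$$

**Step III: holomorphic continuation.** Let
$$\Omega'=\{\zeta\in\mathbb C\setminus P:\Sigma_{\mu_0}'(\zeta)\ne0\}.$$
This set contains $[0,\infty)$. The set $\Omega\setminus\Omega'$ is closed and discrete in $\Omega$, because $\Sigma_{\mu_0}$ is nonconstant. Both $\Sigma_\mu$ and $\Sigma_{\mu'}$ converge to $\Sigma_{\mu_0}$ locally uniformly on $\Omega$.

Fix a compact subset of $\Omega'$. There are $r,c>0$ such that, for each $\zeta$ in it, the disc $|z-\zeta|\le r$ lies in $\Omega'$ and
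$$|\Sigma_{\mu_0}(z)-\Sigma_{\mu_0}(\zeta)|\ge c|z-\zeta|\quad\text{on that disc}.$$
By Rouché's theorem, for large $n$ the equation
$$\Sigma_{\mu'}(z)=\Sigma_\mu(\zeta)$$
has exactly one root $z=\psi(\zeta)$ in the disc, and this root is simple. The displayed inequality shows that $\psi(\zeta)\to\zeta$ uniformly. The inverse function theorem shows that $\psi$ is holomorphic in the interior of the compact set. By uniqueness, the functions obtained from different compact sets agree for large $n$. For the same reason, $\psi(e^w)=e^{\chi(w)}$ on any bounded real interval for large $n$.

Both $\mu$ and $\mu'$ are probability measures, so $\Sigma_\mu(0)=\Sigma_{\mu'}(0)$ and therefore $\psi(0)=0$. Consequently $\psi(\zeta)/\zeta$ is holomorphic at $0$. By the maximum principle, it tends to $1$ locally uniformly on $\Omega'$. The same is then true of $\zeta\psi'(\zeta)/\psi(\zeta)$, which equals $\chi'(w)$ at $\zeta=e^w$.

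Let $R=-\Sigma_\mu/\Sigma_\mu'$. At $\zeta=e^w$ we have $\Lambda_\mu(w)=R(\zeta)/\zeta$ and $\Lambda_\mu'(w)=R'(\zeta)-R(\zeta)/\zeta$. Define
$$h_n(\zeta)=\zeta\Big\{\frac{\zeta\psi'(\zeta)}{\psi(\zeta)}-\rho\Big\}+\tau\{R(\zeta)-\zeta R'(\zeta)\}.$$
On each relatively compact open subset of $\Omega'$, this function is holomorphic for large $n$ and tends uniformly to zero. It satisfies
$$h_n(e^w)=e^wH'(w),\qquad h_n(0)=\tau\Big/\!\int e^{-\xi}\,d\mu(\xi).\tag{A.8}$$
Thus $\tau$ is, up to a factor bounded above and below, the residue at $0$ of the continuation of $H'$.

**Step IV: passage to the obstacle problem.** Put
$$u_n=\max\Big\{\frac{\log|h_n|}{\log(1/\eta_n)},-1\Big\}.$$
Locally on $\Omega'$ and for large $n$, this function is subharmonic with values in $[-1,0]$. By (P1) and (P2), the regularization of $\limsup u_n$ extends to a subharmonic function $u\le0$ on $\Omega$.

Let $I$ be a nondegenerate closed segment in the relative interior of $e^K$. For large $n$ we have $I\subset e^{K(M_n)}$. Then (A.6) and (A.8) give $\sup_Iu_n\le-1+o(1)$. Apply (P3) in a relatively compact subdomain of $\Omega'$ containing $I$. We get $\limsup u_n\le-\varpi$, and hence $u\le-\varpi$ by continuity of $\varpi$. So $u\le-1$ on $I$. By (P4), $u\le-1$ on all of $e^K$. The same argument gives $u\le-s$ on $e^J$.

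The function $-u$ is therefore admissible for $s$, and
$$\limsup u_n(0)\le u(0)\le-E(s).$$
Together with (A.8), this proves (A.7). ∎

### A.5 Proof of Theorem 4.4

Let $M=M_T$ be the true instance. The failure event of Lemma 4.2 contributes at most $B$ to the regret, so we work on its complement.

Since $q_1=1$, every $M'\in\mathcal C_2$ has $\|\Delta\|_{\rm all}^2\le C/\log T$. To localize these models, we check identifiability. Suppose $D_{M'}=D_{M_0}$ on $\mathcal X\times[0,B]$. By analyticity, the equality holds for all real $p$. As $p\to\infty$,
$$D_{M'}(x,p)\sim e^{-b'p+\beta'^\top x}\int e^\xi\,d\mu'(\xi).$$
Hence $b'=b_0$ and, since $\mathcal X$ has interior, $\beta'=\beta_0$. Then $S_{\mu'}=S_{\mu_0}$. This forces $\mu'=\mu_0$, because the logistic characteristic function has no zeros.

By compactness of $\mathcal M$, the set $\mathcal C_2$ therefore lies in any given neighborhood of $M_0$ once $T$ is large. In particular, $W_2\to0$ uniformly on our event. The later sets $\mathcal C_k$ are smaller, so $W_k$ is nonincreasing.

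The prices $p^*_{\tilde M}$ lose at most $2B/T$ per period under $M$. By (2.2), $\|p^*_{\tilde M}-p^*_M\|_\infty^2\le C/T$. Since $\tilde M\in\mathcal C_k$, it follows that
$$\|p^*_{M'}-p^*_M\|_\infty^2\le CW_k\qquad\text{for all }M'\in\mathcal C_k.\tag{A.9}$$
The conditional expected regret of episode $k\ge2$ is thus at most $C\ell_kW_k$, including exploration.

Fix $\delta\in(0,1/4)$. We claim that for large $T$, every completed episode $k\ge2$ with $\ell_k\ge T^\delta$ satisfies
$$W_{k+1}\le C\ell_k^{\kappa-1+2\delta}.\tag{A.10}$$
If $W_k\le\ell_k^{\kappa-1}$, this follows from monotonicity. Otherwise, take $M'\in\mathcal C_{k+1}$. By (4.2),
$$\|\Delta\|_{\rm all}^2\le\frac{C\gamma}{\ell_kW_k}\le C\gamma\ell_k^{-\kappa}.$$
Since $q_k\le1/2$, (4.2) also controls $\Delta$ at the prices $\hat p_k$. We move from $\hat p_k$ to $p_M^*$ using (A.9) and (A.1):
$$\|\Delta\|_{\rm opt}^2\le\frac{C\gamma}{\ell_k}+CW_k\|\partial_p\Delta\|_\infty^2\le\frac{C\gamma}{\ell_k}+CW_k\Big(\frac{\gamma}{\ell_kW_k}\Big)^{1-\delta/2}\le C\gamma\,\ell_k^{-1+\delta/2}.$$
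The choice $q_k\asymp W_k$ is what removes $W_k$ from this bound.

Set $\eta^2=\ell_k^{-1+\delta}$. For large $T$ we have $\|\Delta\|_{\rm opt}\le\eta$ and $\|\Delta\|_{\rm all}\le\eta^\kappa$. By (3.3), Lemma 4.3 applies with $s=\kappa$ and $\vartheta=1-\kappa-\delta$. It gives $W_{k+1}\le\max\{B^2/T,4\eta^{2\vartheta}\}$, which implies (A.10).

The episodes whose uncertainty is not bounded by (A.10) have total length $\mathcal O(T^\delta)$. Summing over the others gives regret $\mathcal O(T^{\kappa+2\delta})$. Since $\delta$ was arbitrary, the theorem follows. ∎

### A.6 Proof of Theorem 4.5

The localization and (A.9) are unchanged, and episode $k\ge2$ again costs at most $C\ell_kW_k$. Fix $\vartheta\in(1/2,1-\omega)$, a completed episode $k\ge2$, and $M'\in\mathcal C_{k+1}$.

By (2.2) and (A.9), both $\partial_p\mathrm{rev}_M$ and $\partial_p\mathrm{rev}_{M'}$ are $\mathcal O(\sqrt{W_k})$ between $\hat p_k(x)$ and $p_M^*(x)$. So $p\Delta(x,p)=\mathrm{rev}_{M'}-\mathrm{rev}_M$ changes by $\mathcal O(W_k)$ between these two prices. Since $p_M^*\ge c$, (4.2) yields
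$$\|\Delta\|_{\rm opt}^2\le C(\gamma/\ell_k+W_k^2).$$
The right side tends to zero uniformly in $k$. Apply Lemma 4.3 with $s=0$, recalling that $E(0)=1-\omega$. For large $T$,
$$W_{k+1}\le C(\gamma/\ell_k)^\vartheta+CW_k^{2\vartheta}\le C(\gamma/\ell_k)^\vartheta+W_k/4,$$
where we used $2\vartheta>1$ and $W_k\le W_2\to0$. Therefore
$$\ell_{k+1}W_{k+1}\le C\gamma T^{1-\vartheta}+\ell_kW_k/2.$$
Summing over the $\mathcal O(\log T)$ episodes gives regret $\mathcal O(\ell_0+\gamma T^{1-\vartheta}\log T)$. Let $\vartheta\uparrow1-\omega$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 A two-point bound

In the next lemma, $\mu'$ may be any probability measure on $\mathbb R$.

**Lemma B.1.** *Fix $s\in(0,1/2]$ and $r>0$. Let $\eta=T^{-1/2}$, $|\lambda-1|=\eta^{1-s}$ and $M'=(\beta_0,\lambda b_0,\mu')$. Suppose that $S_{\mu'}=\lambda S_{\mu_0}+\varrho$, where*
$$|\varrho|+|\varrho'|\le\eta\ \text{ within distance }r\text{ of }K,\qquad|\varrho|\le\eta^s\ \text{ within distance }r\text{ of }J.\tag{B.1}$$
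*Then for large $T$, every policy has regret at least $cT^s$ under $M_0$ or under $M'$.*

*Proof.* Write $D$, $\mathrm{rev}$ and $p^*$ for the objects of $M_0$, and let $\alpha=|\lambda-1|$. We have
$$D_{M'}(x,p)=\lambda D(x,\lambda p)+\varrho(\lambda b_0p-\beta_0^\top x)$$
and
$$\lambda D(x,\lambda p)-D(x,p)=\int_1^\lambda(\partial_p\mathrm{rev})(x,tp)\,dt.$$
The integral has absolute value at most $C\alpha(|p-p^*(x)|+\alpha)$.

If $|p-p^*(x)|$ is below a small constant, the term $\varrho$ is at most $\eta$ in absolute value. Otherwise it is at most $\eta^s\le C\eta^s|p-p^*(x)|$. Since $\alpha\le\eta^s$ and $\alpha^2\le\eta$, we obtain
$$|D_{M'}(x,p)-D(x,p)|\le C\big(\eta+\eta^s|p-p^*(x)|\big).$$
Both demands lie in $[c,1-c]$ for large $T$. The chain rule for relative entropy and (2.2) give
$$\mathrm{KL}(\mathbb P_{M_0}\,\|\,\mathbb P_{M'})\le C\big(1+T^{-s}\mathrm{Reg}_\pi(T,M_0)\big).$$
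We may assume that $\mathrm{Reg}_\pi(T,M_0)\le T^s$, so this divergence is bounded.

Let $\underline p=\min_xp^*(x)>0$. Call a price $p$ *close* if $|p-p^*(x)|\le\underline p\alpha/4$. Under $M_0$, a price that is not close loses at least $c\alpha^2$.

For a close price we have $|\lambda p-p^*(x)|\ge\underline p\alpha/2$. Compare it under $M'$ with the feasible price $p^*(x)/\lambda$, which is within $C\alpha$ of $p$. Since $\mathrm{rev}_{M'}(x,p)=\mathrm{rev}(x,\lambda p)+p\varrho(\lambda b_0p-\beta_0^\top x)$, (2.2) and (B.1) give
$$\mathrm{rev}_{M'}(x,p^*(x)/\lambda)-\mathrm{rev}_{M'}(x,p)\ge c\alpha^2-C\eta\alpha\ge c\alpha^2/2.$$
The last step uses $\eta=o(\alpha)$.

Let $\mathcal A$ be the event that at least half of the posted prices are close. The two regrets sum to at least
$$cT\alpha^2\{\mathbb P_{M_0}(\mathcal A^c)+\mathbb P_{M'}(\mathcal A)\}.$$
The braces are at least $e^{-\mathrm{KL}}/2$ by the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). Finally, $T\alpha^2=T^s$. ∎

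### B.2 A nearly invisible change of mass

**Lemma B.2.** *Let $0<s<1$ and $E(s)<1-s$. There is $r>0$ such that, for all small $\eta$, some real function $f_\eta$ on $[a_-,a_+]$ has the following properties. Its integral is $\eta^{1-s}$, its supremum norm tends to $0$ with $\eta$, and*
$$\varrho(w)=\int\frac{f_\eta(\xi)}{1+e^{w-\xi}}\,d\xi$$
*satisfies (B.1).*

*Proof.* Choose $V$ admissible for $s$ with $V(0)<1-s$. After multiplying it by a constant slightly larger than $1$, we have, for some $\delta>0$,
$$V>1+\delta\text{ on }e^K,\qquad V>s+\delta\text{ on }e^J,\qquad V(0)<1-s-\delta.$$

Let $\Phi$ be the inverse Joukowski map from $\Omega$ onto the unit disc, with $\Phi(\infty)=0$ and $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$. Put
$$\Phi_t(\zeta)=\frac{\Phi(\zeta)-\Phi(t)}{1-\overline{\Phi(t)}\Phi(\zeta)}.$$
The Green function of $\Omega$ is $g(\zeta,t)=-\log|\Phi_t(\zeta)|$. For a measure $\nu$, write $g\nu=\int g(\cdot,t)\,d\nu(t)$.

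Take a compact set $L\subset\Omega\setminus\{0\}$ with $e^J$ in its interior. By (P5), there is a finite measure $\nu$ on $L$ such that $g\nu$ satisfies the same three inequalities as $V$. Choose measures $\nu_N=N^{-1}\sum_j\delta_{t_{N,j}}$, each with finitely many atoms in $L$, that converge weakly to $\nu$.

The kernel $g$ is the increasing limit of its continuous truncations. Hence $\liminf g\nu_N(\zeta_N)\ge g\nu(\zeta)$ whenever $\zeta_N\to\zeta\in\Omega$. Also $g\nu_N(0)\to g\nu(0)$, since $0\notin L$. By compactness, there are fixed complex neighborhoods $O_K$ of $e^K$ and $O_J$ of $e^J$, symmetric about the real axis, such that for all large $N$,
$$g\nu_N\ge1+\delta\text{ on }O_K,\qquad g\nu_N\ge s+\delta\text{ on }O_J,\qquad g\nu_N(0)\le1-s-\delta.$$

Set $N=\lceil\frac12\log(1/\eta)\rceil$ and $h=\Phi\prod_j\Phi_{t_{N,j}}\Phi_{\bar t_{N,j}}$. This function is holomorphic and bounded by $1$ on $\Omega$. It vanishes at $\infty$ and is real on $\mathbb R\setminus P$. Moreover,
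$$|h(\zeta)|=|\Phi(\zeta)|\exp\{-Ng\nu_N(\zeta)-Ng\nu_N(\bar\zeta)\}.$$
Thus $|h|\le\eta^{1+\delta}$ on $O_K$, $|h|\le\eta^{s+\delta}$ on $O_J$, and $|h(0)|\ge c\eta^{1-s-\delta}$.

Let $h_\eta=\eta^{1-s}h/h(0)$. For small $\eta$, it satisfies the same two upper bounds, and $\sup_\Omega|h_\eta|\le C\eta^\delta$. It extends continuously to each side of $P$. Cauchy's formula therefore gives
$$h_\eta(\zeta)=\int_{a_-}^{a_+}\frac{f_\eta(\xi)}{1+\zeta e^{-\xi}}\,d\xi,\qquad f_\eta(\xi)=-\frac1\pi\operatorname{Im}h_\eta(-e^\xi+i0).$$
Hence $\int f_\eta=h_\eta(0)=\eta^{1-s}$ and $\|f_\eta\|_\infty\le C\eta^\delta$. Finally, $\varrho(w)=h_\eta(e^w)$ satisfies (B.1) for a fixed small $r$. The bound on $\varrho'$ follows from Cauchy's estimate in $O_K$. ∎

### B.3 Proofs of Theorem 5.1 and Proposition 5.2

For Theorem 5.1, note that $s<\kappa$ implies $s<1/2$ and $E(s)<1-s$. Let $\eta=T^{-1/2}$ and take $f_\eta$ from Lemma B.2. Choose a sign so that $\lambda=1\pm\eta^{1-s}$ satisfies $\lambda b_0\in[b_-,b_+]$ for large $T$, and set
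$$\mu_T=\lambda\mu_0\mp f_\eta(\xi)\,d\xi.$$
This measure has total mass one. It is nonnegative for large $T$, because $\mu_0$ dominates a multiple of Lebesgue measure and $\|f_\eta\|_\infty\to0$. So $M_T=(\beta_0,\lambda b_0,\mu_T)$ lies in $\mathcal M$ and converges to $M_0$. Lemma B.1 gives the result.

For Proposition 5.2, we have $\varrho(w)=(1-\lambda)/(1+Te^w)$. This function and its derivative are $\mathcal O(1/T)$ on bounded intervals. Apply Lemma B.1 with $s=1/2$. ∎
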